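# Is a Global Effect an Average of the Category-Specific Effects? A Mean Value Theorem for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordinal regression models often give a covariate a single, global effect although its true effect varies over the response categories. The fitted coefficient is then commonly read as an average of the category-specific effects. We determine when this reading is correct. For cumulative and sequential models with one covariate and a logit, probit, complementary log-log or log-log link, we prove that the maximum likelihood coefficient always lies between the smallest and the largest category-specific slope. The result is exact for any number of categories and any effect size, and the true regression need not be linear. The property fails for the cauchit link and can fail after adjustment for a second covariate. It also fails in the adjacent categories logit model, where effects arbitrarily close to 1 can produce a global effect anywhere between 1/2 and 2. For three categories, this range is sharp.

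**Keywords:** Effect Type Selection, Proportional Odds Model, Adjacent Categories Model, Misspecification, Common Odds Ratio, Negative Weights.

## 1. Introduction

Since McCullagh (1980), the standard analysis of an ordinal response has summarized each covariate by one coefficient. A familiar example is the common odds ratio reported by clinical trials with a graded outcome. The alternative is to give the covariate a separate coefficient for each binary comparison of the categories.

Pößnecker & Tutz (2016) let the data choose between these effect types. Their Effect Type Lasso (ETL) fuses the category-specific coefficients of a covariate into a global one, using the same penalty in the *cumulative*, *sequential* and *adjacent categories* families. Their asymptotic theory describes the fused coefficient when the true effect is global. In practice, effects that are merely similar are fused as well. This raises a basic question: *does the global effect lie within the range of the effects it replaces, and is the answer the same in all three families?*

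For the proportional odds model, the fitted coefficient is widely defended as a compromise between the possible dichotomizations (Senn & Julious, 2009; Harrell, 2020). To our knowledge, the range property has not been proved, even for two groups. It is not automatic, because cumulative logits are correlated, and an efficient combination of correlated quantities can have negative weights.

Section 2 defines the global fit and the slopes with which it is compared. Section 3 states the mean value theorem, derives consequences and reviews related work. Section 4 shows where the property fails. All proofs are in the Appendix.

## 2. Ordinal Response Models

### 2.1. Basic Models

Let $Y\in\{1,\dots,k\}$ with $k\ge3$, and put $q=k-1$. Let $X$ be a non-constant real covariate with values in $\mathcal X$. We assume that $\mathbb E e^{c|X|}<\infty$ for all $c$ and that $p_t(x)=\mathbb P(Y=t\mid x)>0$ for all $t$ and $x\in\mathcal X$. The distribution of $(X,Y)$ may describe a population or an observed table without empty cells.

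Given a strictly increasing distribution function $F$, each family defines predictors $\gamma_1(x),\dots,\gamma_q(x)$ by

$$
F(\gamma_t(x))=\begin{cases}\mathbb P(Y\le t\mid x)&\text{(cumulative)},\\ \mathbb P(Y=t\mid Y\ge t,x)&\text{(sequential)},\\ \mathbb P(Y=t\mid Y\in\{t,t+1\},x)&\text{(adjacent categories)}.\end{cases}
$$

These equations place no restriction on the distribution. By the *standard links* we mean the logit, the probit, the complementary log-log link $F(\eta)=1-\exp(-e^\eta)$ and the log-log link $F(\eta)=\exp(-e^{-\eta})$. For adjacent categories we use the logit.

The *global model* has predictors $\theta_t+\alpha x$ and category probabilities $\pi_t(x)$. The *global fit* maximizes

$$
L(\theta,\alpha)=\mathbb E\log\pi_Y(X).
$$

For a table this is the maximum likelihood estimate, and for a population it is the limit of that estimate (White, 1982). In the cases just listed, $L$ is strictly concave (see Pratt, 1981, for cumulative models). By Fatou's lemma, it tends to $-\infty$ at infinity and at the boundary of the parameter space. The global fit therefore exists, is unique and solves the likelihood equations. From now on, $(\theta,\alpha)$ denotes this fit.

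### 2.2. Category-Specific Slopes

For $x<x'$ in $\mathcal X$, the category-specific slopes are

$$
\beta_t(x,x')=\frac{\gamma_t(x')-\gamma_t(x)}{x'-x},\qquad t=1,\dots,q.
$$

Let $\underline\beta$ and $\overline\beta$ be their infimum and supremum over $t$, $x$ and $x'$. If the category-specific model

$$
\gamma_t(x)=\beta_{t0}+\beta_t x \tag{1}
$$

holds, then $\underline\beta=\min_t\beta_t$ and $\overline\beta=\max_t\beta_t$. For a binary covariate, (1) always holds.

## 3. The Mean Value Property

### 3.1. Cumulative and Sequential Models

**Theorem 1.** *Consider the cumulative or the sequential family with a standard link. For every $k$ and every distribution as in Section 2.1,*

$$
\underline\beta\le\alpha\le\overline\beta. \tag{2}
$$

*Both inequalities are strict unless the global model holds for almost all $x$.*

In particular, the proportional odds estimate of the common odds ratio in a $2\times k$ table lies between the smallest and the largest odds ratio of the $k-1$ collapsed $2\times2$ tables.

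The sequential case is easy, because the likelihood is a product of binary likelihoods with separate intercepts. The substance of the theorem is the cumulative case, where the intercept equations are coupled. The proof shows that certain partial sums of mean residuals have a fixed sign. It then uses the ordering of the true cumulative probabilities to transfer this sign to the score of $\alpha$.

### 3.2. Consequences

**Corollary 1.** *In the setting of Theorem 1, the following holds.*

*a) **Effect Type Lasso.** Suppose that a maximizer of the loglikelihood of (1), penalized by $\lambda\|\boldsymbol\beta\|_2+\zeta\|\boldsymbol D\boldsymbol\beta\|_2$, has $\beta_1=\dots=\beta_q=\hat\alpha$. Here $\boldsymbol D$ takes adjacent differences and $\lambda,\zeta\ge0$. Then $\hat\alpha$ lies between $0$ and $\alpha$. If $\lambda=0$, it equals $\alpha$ and satisfies (2).*

*b) **Stratification.** Suppose that finitely many strata, each as in Section 2.1, are fitted with separate intercepts and a common global effect. Then (2) holds with the extremes taken over all within-stratum slopes.*

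Thus, in this setting, fusion cannot reverse a common sign or exceed the largest slope in absolute value.

Since Theorem 1 does not require (1), it also compares coefficients across links and families. Such comparisons are usually given as rules of thumb (see Agresti, 2010).

**Corollary 2.** *Let $\alpha$ be the proportional odds coefficient, and suppose that the true distribution follows another global model with coefficient $\beta>0$. Whatever the intercepts and the covariate distribution,*

*a) $\alpha\ge\sqrt{8/\pi}\,\beta$ under a cumulative probit model, and the constant is optimal;*

*b) $\beta\le\alpha\le(k-1)\beta$ under a sequential or adjacent categories logit model.*

### 3.3. Related Concepts

For two groups, Clayton (1974) and McCullagh (1980) combined the cut-specific comparisons with positive weights that are efficient near zero effect. This gives (2) to first order for small effects. Theorem 1 removes the restrictions to small effects and to two groups.

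In linear regression, Yitzhaki (1996) showed that the least squares slope is a positively weighted average of the slopes of the regression function. Theorem 1 is an ordinal counterpart for an estimator that has no closed form.

Struthers & Kalbfleisch (1986) and Xu & O'Quigley (2000) studied the limit of the Cox estimator under misspecification and its reading as an average over time. The sequential case of Theorem 1 is the discrete analogue, and we do not regard it as new. The cumulative case sharpens it. For the complementary log-log link, the two global models coincide (Läärä & Matthews, 1985). The sequential bound uses hazard ratios within intervals, whereas the cumulative bound uses ratios of cumulative hazards. The latter are averages of the former, so their range is never wider.

Kosorok, Lee & Fine (2004) gave conditions under which misspecified frailty models, a class that includes proportional odds, recover the direction of an effect. Our use of sign changes and monotone likelihood ratios follows the classical methods of Karlin (1968).

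## 4. Limits of the Mean Value Property

### 4.1. Adjacent Categories Models

The adjacent categories logit model is a canonical exponential family and has the simplest likelihood equations of the three. Nevertheless, it violates (2).

**Theorem 2.** *Consider the adjacent categories logit model.*

*a) If $X$ takes two values, then (2) holds.*

*b) If $\underline\beta>0$, then $\underline\beta/(k-1)\le\alpha\le(k-1)\overline\beta$.*

*c) For every $k\ge3$, $c\in(1/2,2)$ and $\delta>0$, there is a distribution with three covariate values that satisfies (1) and has*

$$
\max_t|\beta_t-1|<\delta\qquad\text{and}\qquad|\alpha-c|<\delta.
$$

For $k=3$, part c) shows that both constants in b) are optimal. The example has widely spaced covariate values and some very rare cells. The remaining cells identify a *difference* of two category-specific log odds ratios, and the global fit reproduces that difference.

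### 4.2. Other Links and Further Covariates

**Theorem 3.**

*a) Let $F$ have a positive, twice continuously differentiable density that is not log-concave, such as the Cauchy density. There is a cumulative model (1) with $k=4$ and binary $X$ in which all $\beta_t$ are positive, but the maximizer of $L$ has $\alpha<0$.*

*b) In each of the three logit families, there are models with $k=3$ and predictors $\beta_{t0}+\beta_tx+w$, where $(\beta_1,\beta_2)=(1,3)$, for which the global fit in $(x,w)$ gives $x$ a coefficient arbitrarily close to $-1$.*

In b), the second covariate $w$ has a truly global effect. Additive adjustment therefore behaves differently from the stratification in Corollary 1. The mechanism resembles the negative weights in fixed effects regression (de Chaisemartin & D'Haultfœuille, 2020).

## 5. Concluding Remarks

For one covariate, possibly within strata, a global effect in a cumulative or sequential model with a standard link is a true compromise between the category-specific slopes. In the adjacent categories family it need not be. A fusion penalty that has the same form in all three families thus produces coefficients with different interpretations.

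Two questions remain open. For $k\ge4$, the best factor in Theorem 2b) lies between $2$ and $k-1$, and we have not determined it. Also, Theorem 3a) shows that log-concavity is necessary for a smooth cumulative link, but we have not characterized all links for which (2) holds.

## A. Proofs

Throughout, "increasing" and "decreasing" are meant weakly, and functions of $x$ inside an expectation are evaluated at $X$. For positive functions, $\omega\succeq\omega'$ means that $\omega/\omega'$ is increasing in $x$. A function $D$ is *upcrossing* if $\operatorname{sgn}D$ is increasing. We use two elementary facts.

**(F1)** Let $D$ be upcrossing and $\omega\succeq\omega'$. Then $\mathbb E[\omega'D]\ge0$ implies $\mathbb E[\omega D]\ge0$, and $\mathbb E[\omega D]\le0$ implies $\mathbb E[\omega'D]\le0$. If $\mathbb ED=0$, then $\mathbb E[XD]>0$ unless $D=0$ almost surely.

This is clear if $D$ does not change sign. Otherwise, there are $c>0$ and $\xi$ with $(\omega-c\omega')D\ge0$ and $(x-\xi)D\ge0$, which gives the claims.

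**(F2)** Fix $\xi$ with $0<\mathbb P(X>\xi)<1$, and put $H=\mathbb 1\{X>\xi\}$ and $b(\omega)=\mathbb E[\omega H]/\mathbb E\omega\in(0,1)$. If $g/\omega$ is increasing, then $\mathbb E[g\,(H-b(\omega))]\ge0$. In particular, $\omega\succeq\omega'$ implies $b(\omega)\ge b(\omega')$.

This is Chebyshev's covariance inequality for the distribution of $X$ weighted by $\omega$.

### A.1. Proof of Theorem 1

Replacing $X$ by $-X$ if necessary, we assume $\alpha\ge0$. Put $\tau_t(x)=\gamma_t(x)-\alpha x$ and suppose that $\alpha\notin(\underline\beta,\overline\beta)$. Then one of two cases occurs.

**Case I:** $\alpha\le\underline\beta$, so every $\tau_t$ is increasing.

**Case II:** $\alpha\ge\overline\beta$, so every $\tau_t$ is decreasing.

It suffices to show that every $\tau_t(X)$ is almost surely constant, since the global model then holds with slope $\alpha$. Below, $\pm$ means $+$ in Case I and $-$ in Case II. All integrands are bounded by $Ce^{C|x|}$, locally uniformly in the parameters, which justifies differentiation under the expectation.

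• **Sequential Models:** With $\eta_t=\theta_t+\alpha x$, let

$$
e_t(x)=\pm\,\mathbb P(Y\ge t\mid x)\,\frac{F'(\eta_t)}{F(\eta_t)(1-F(\eta_t))}\,\big(F(\gamma_t(x))-F(\eta_t)\big).
$$

The likelihood equations are $\mathbb Ee_t=0$ for all $t$ and $\sum_t\mathbb E[Xe_t]=0$. Each $e_t$ is upcrossing, so (F1) gives $e_t=0$ almost surely, as required.

• **Notation for Cumulative Models:** Reversing the categories and the sign of $X$ turns the log-log link into the complementary log-log link, so three links remain. Put $f=F'$ and $\psi=-f'/f$. For the logit, probit and complementary log-log links, $\psi'(\eta)$ equals $2f(\eta)$, $1$ and $e^\eta$, respectively. Hence both $f$ and $\psi'$ are positive and log-concave.

For real $v$, write $F_v(x)=F(v+\alpha x)$, and define $f_v$, $\psi_v$ and $\psi'_v$ likewise. Log-concavity gives

$$
f_v\succeq f_u\quad\text{and}\quad\psi'_v\succeq\psi'_u\qquad\text{for }v\le u. \tag{3}
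$$

Integrating the first relation shows that

$$
(F_u-F_v)/f_u\ \text{ is increasing in }x\qquad\text{for all }u\in\mathbb R,\ v\in[-\infty,\infty]. \tag{4}
$$

Let $\theta_0=-\infty$, $\theta_k=\infty$ and $G_t=F_{\theta_t}$, so that $\pi_t=G_t-G_{t-1}$. The mean of $\psi$ within category $t$ is $\bar\psi_t=(f_{\theta_{t-1}}-f_{\theta_t})/\pi_t$. For $t=1,\dots,q$, define the positive functions

$$
\begin{aligned}
A_t&=\psi_{\theta_t}-\bar\psi_t=\int_{\theta_{t-1}}^{\theta_t}\psi'_v\,\frac{F_v-G_{t-1}}{\pi_t}\,dv,\\
B_t&=\bar\psi_{t+1}-\psi_{\theta_t}=\int_{\theta_t}^{\theta_{t+1}}\psi'_v\,\frac{G_{t+1}-F_v}{\pi_{t+1}}\,dv.
\end{aligned} \tag{5}
$$

For $\theta_{t-1}<v<\theta_t$, (4) gives $F_v-G_{t-1}\succeq f_v\succeq G_t-F_v$. So the fraction in the first integral is increasing in $x$, and the fraction in the second is decreasing. With (3), this yields

$$
A_t\succeq\psi'_u\ \text{ for }u\ge\theta_t,\qquad \psi'_u\succeq B_t\ \text{ for }u\le\theta_t,\qquad A_t\succeq B_t. \tag{6}
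$$

• **Likelihood Equations:** The residuals

$$
D_t(x)=\pm\big(F(\tau_t(x)+\alpha x)-G_t(x)\big)
$$

are upcrossing. Let $u_t$ be the derivative of $\log\pi_t$ in any direction of the parameter space. Since $\sum_t\pi_tu_t=0$ and $\mathbb E\sum_tp_tu_t=0$, summation by parts gives

$$
\sum_{t=1}^q\mathbb E[D_t(u_t-u_{t+1})]=0. \tag{7}
$$

Put

$$
g_{2t-1}=A_tD_t,\qquad g_{2t}=B_tD_t,\qquad S_j=\sum_{i\le j}\mathbb Eg_i,\qquad S_0=0.
$$

A common shift of the intercepts has $u_t=-\bar\psi_t$, and a change of $\alpha$ has $u_t=-x\bar\psi_t$. Hence

$$
S_{2q}=0\qquad\text{and}\qquad\sum_{j=1}^{2q}\mathbb E[Xg_j]=0. \tag{8}
$$

The next two lemmas are proved in Sections A.2 and A.3.

**Lemma 1.** *For every $\xi$ as in (F2), there are numbers $1>b_1\ge\dots\ge b_{2q}>0$ with*

$$
\sum_{j=1}^{2q}\mathbb E[g_j(H-b_j)]\ge0. \tag{9}
$$

*The inequality is strict unless every $\tau_t(X)$ is almost surely constant. For the logit link, every summand can be made nonnegative.*

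**Lemma 2.** *$S_j\ge0$ for all $j$.*

• **Conclusion:** Suppose that some $\tau_t(X)$ is not almost surely constant, and let $g=\sum_jg_j$. For every $\xi$ as in (F2), the lemmas and $S_{2q}=0$ give

$$
\mathbb E[g\,\mathbb 1\{X>\xi\}]>\sum_jb_j\mathbb Eg_j=\sum_{j<2q}(b_j-b_{j+1})S_j\ge0.
$$

For all other $\xi$, the left side vanishes because $\mathbb Eg=0$. Therefore

$$
\mathbb E[Xg]=\int\mathbb E[g\,\mathbb 1\{X>\xi\}]\,d\xi>0,
$$

which contradicts (8). □

### A.2. Proof of Lemma 1

• **Freezing the True Intercepts:** Let $\sigma_t$ be the supremum (Case I) or infimum (Case II) of $\tau_t(x)$ over $x\in\mathcal X$ with $x\le\xi$. These numbers are finite because $\mathcal X$ has points on both sides of $\xi$. Since the true cumulative probabilities are ordered,

$$
\sigma_1\le\dots\le\sigma_q.
$$

Let $\tilde g_j$ be $g_j$ with $\tau_t(x)$ replaced by $\sigma_t$, where $t=\lceil j/2\rceil$. For every $b\in(0,1)$ we have $(g_j-\tilde g_j)(H-b)\ge0$, strictly wherever $\tau_t\ne\sigma_t$. It therefore suffices to prove the weak inequalities for $\tilde g_j$.

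Write $w_{2t-1}=A_t$ and $w_{2t}=B_t$, so that $\tilde g_j=\pm w_j(F_{\sigma_t}-G_t)$. Put $z=e^{\alpha x}$.

• **Logit Link:** Here $\bar\psi_t=G_t+G_{t-1}-1$, so $A_t=\pi_t$ and $B_t=\pi_{t+1}$. By (6), $w_1\succeq\dots\succeq w_{2q}$. The function $\tilde g_j$ is a constant multiple of

$$
\omega_j=\frac{w_j\,z}{(1+e^{\sigma_t}z)(1+e^{\theta_t}z)}.
$$

Both $\sigma_t$ and $\theta_t$ increase with $t$, so $\omega_1\succeq\dots\succeq\omega_{2q}$. The numbers $b_j=b(\omega_j)$ are thus decreasing, and $\mathbb E[\tilde g_j(H-b_j)]=0$ for every $j$.

• **Other Links, Case II:** Take $\omega_j=w_jf_{\theta_t}$ and $b_j=b(\omega_j)$. By (4), $\tilde g_j/\omega_j$ is increasing, so each summand is nonnegative by (F2).

It remains to order the weights. By (6), $\omega_{2t-1}\succeq\omega_{2t}$. For $t<q$, (5) gives $\omega_{2t}/\omega_{2t+1}=U_t/V_t$, where

$$
U_t=\int_{\theta_t}^{\theta_{t+1}}\psi'_v\,\frac{G_{t+1}-F_v}{f_{\theta_{t+1}}}\,dv,\qquad
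V_t=\int_{\theta_t}^{\theta_{t+1}}\psi'_v\,\frac{F_v-G_t}{f_{\theta_t}}\,dv. \tag{10}
$$

By (4), the fraction in $U_t$ increases in $x$ and the fraction in $V_t$ decreases. Fix $x<x'$ and put $\rho(v)=\psi'_v(x')/\psi'_v(x)$, which decreases in $v$. Then $U_t(x')/U_t(x)$ is at least the mean of $\rho$ under the weight $\psi'_v(x)(G_{t+1}-F_v)(x)$. Likewise, $V_t(x')/V_t(x)$ is at most its mean under the weight $\psi'_v(x)(F_v-G_t)(x)$.

The ratio of the first weight to the second decreases in $v$, so the first mean is at least the second. Hence $U_t/V_t$ is increasing, as required.

• **Other Links, Case I:** We now treat the two terms belonging to one category together. Put $\kappa_u=\psi'_uf_u$ and $h_u=H-b(\kappa_u)$. By (3), $b(\kappa_u)$ decreases in $u$. Fix $t\in\{2,\dots,q\}$ and define the continuous functions

$$
\ell(s,u)=\mathbb E[B_{t-1}(F_s-G_{t-1})h_u],\qquad r(s,u)=\mathbb E[A_t(F_s-G_t)h_u].
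$$

Write $\ell(u)=\ell(u,u)$ and $r(u)=r(u,u)$. These functions have three properties.

*(i) $\ell(u)+r(u)\ge0$ for all $u$.* By (5),

$$
\frac{B_{t-1}(F_u-G_{t-1})+A_t(F_u-G_t)}{\kappa_u}
=\int_{\theta_{t-1}}^{\theta_t}\frac{\psi'_v}{\psi'_u}\cdot\frac{F_u-F_v}{f_u}\,dv.
$$

For $v<u$, the integrand is a product of two positive increasing functions of $x$. For $v>u$, it is minus a product of two positive decreasing functions. The integral is therefore increasing, and (F2) applies.

*(ii) $\ell(u)\ge0$ for $u\le\theta_{t-1}$, and $r(u)\ge0$ for $u\ge\theta_t$.* The same product argument, using (4) and (6), shows that $B_{t-1}(F_u-G_{t-1})/\kappa_u$ and $A_t(F_u-G_t)/\kappa_u$ are increasing for the respective values of $u$.

*(iii) $\ell(s,u)\ge\min\{0,\ell(u)\}$ for $\theta_{t-1}\le s\le u$, and $r(s,u)\ge\min\{0,r(u)\}$ for $u\le s\le\theta_t$.* The derivative $\partial_s\ell(s,u)$ has the sign of $b(B_{t-1}f_s)-b(\kappa_u)$, which decreases in $s$. So on any interval, $\ell(\cdot,u)$ is smallest at an endpoint, and it vanishes at $\theta_{t-1}$. The argument for $r$ is the same.

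We claim that there are $u,u'$ with

$$
\sigma_{t-1}\le u\le u'\le\sigma_t\qquad\text{and}\qquad \ell(\sigma_{t-1},u)+r(\sigma_t,u')\ge0. \tag{11}
$$

Let $I=[\sigma_{t-1},\sigma_t]$. If $\ell<0$ throughout $I$, then $\sigma_{t-1}>\theta_{t-1}$ by (ii). Taking $u=u'=\sigma_t$, the sum in (11) is at least $\ell(\sigma_t)+r(\sigma_t)\ge0$ by (iii) and (i). If $r<0$ throughout $I$, the choice $u=u'=\sigma_{t-1}$ works in the same way.

Otherwise, let $u$ be the smallest point of $I$ with $\ell(u)\ge0$, and let $u'$ be the largest with $r(u')\ge0$. If $u'<u$, both functions would be negative on $(u',u)$, contrary to (i). So $u\le u'$.

We have $\ell(\sigma_{t-1},u)\ge0$. This is immediate if $u=\sigma_{t-1}$. If not, then $\ell(\sigma_{t-1})<0$, so $\sigma_{t-1}>\theta_{t-1}$ and (iii) applies. Symmetrically, $r(\sigma_t,u')\ge0$. This proves (11).

For each $t=2,\dots,q$, set $b_{2t-2}=b(\kappa_u)$ and $b_{2t-1}=b(\kappa_{u'})$. By (11), these numbers decrease with their index and lie between $b(\kappa_{\sigma_q})$ and $b(\kappa_{\sigma_1})$. The corresponding terms have a nonnegative sum.

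Two end terms remain. If $\sigma_1\ge\theta_1$, take $b_1=b(\kappa_{\sigma_1})$ and argue as in (ii). Otherwise $\tilde g_1<0$, and any $b_1<1$ close enough to $1$ works. Similarly, take $b_{2q}=b(\kappa_{\sigma_q})$ if $\sigma_q\le\theta_q$, and take $b_{2q}>0$ close to $0$ otherwise. □

### A.3. Proof of Lemma 2

Write $a_t=e^{\theta_t}$, $a_0=0$ and $z=e^{\alpha x}$. A dot denotes a direction in the parameter space, with $\alpha$ held fixed.

• **Complementary Log-Log Link:** With $y_t=(a_t-a_{t-1})z$, direct calculation gives

$$
1+A_t=\frac{y_t}{1-e^{-y_t}},\qquad 1-B_t=\frac{y_{t+1}}{e^{y_{t+1}}-1}\quad(t<q),\qquad B_q=1.
$$

Take $\dot a_s=(a_t-a_{t-1})\mathbb 1\{s\ge t\}$. Then $u_s=0$ for $s<t$, $u_t=y_t/(e^{y_t}-1)$, and $u_s=-y_t$ for $s>t$. Equation (7) becomes

$$
\mathbb E[(1+A_t)D_t]=\mathbb E[(1-B_{t-1})D_{t-1}],
$$

with right side zero for $t=1$. Summing these equations yields

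$$
S_{2t-2}=-\mathbb E[(1+A_t)D_t],\qquad S_{2t-1}=-\mathbb ED_t,\qquad S_{2t}=-\mathbb E[(1-B_t)D_t].
$$

We have $1+A_t\succeq1$, and $1\succeq1-B_t$ for $t<q$. Starting from $S_0=0$, (F1) gives $S_j\ge0$ by induction.

• **Reduction for the Other Links:** By (6) and (F1), $\mathbb E[A_tD_t]\le0$ implies $\mathbb E[B_tD_t]\le0$. Hence $S_{2t-1}\ge\min\{S_{2t-2},S_{2t}\}$, and the minimum of all $S_j$ is attained at an even index $2m$. Suppose that $S_{2m}<0$. Then $1\le m<q$, and minimality gives

$$
\mathbb E[B_mD_m]\le0\le\mathbb E[A_{m+1}D_{m+1}]. \tag{12}
$$

• **Probit Link:** For the direction $\dot\theta_t=\mathbb 1\{t\le m\}$, equation (7) reads

$$
S_{2m}=\mathbb E\Big[\frac{f_{\theta_m}}{\pi_{m+1}}D_{m+1}\Big]-\mathbb E\Big[\frac{f_{\theta_{m+1}}}{\pi_{m+1}}D_m\Big].
$$

Since $\psi'=1$, the function $U_m$ in (10) is increasing and $V_m$ is decreasing. Equivalently, $B_m\succeq f_{\theta_{m+1}}/\pi_{m+1}$ and $f_{\theta_m}/\pi_{m+1}\succeq A_{m+1}$. Now (12) and (F1) give $S_{2m}\ge0$, a contradiction.

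• **Logit Link:** Here

$$
\pi_t=\frac{(a_t-a_{t-1})z}{(1+a_tz)(1+a_{t-1}z)}\quad(t\le q),\qquad \pi_k=\frac1{1+a_qz}.
$$

Put $c_1=a_m+a_{m+1}$ and $c_2=a_ma_{m+1}$. Take $\dot a_t=a_t^2$ for $t\le m+1$ and $\dot a_t=c_1a_t-c_2$ for $t\ge m$. The two definitions agree at $m$ and $m+1$. Differentiation gives

$$
u_t=\begin{cases}(G_t+G_{t-1})/z,&t\le m+1,\\ c_1(1-G_t-G_{t-1})+c_2z(2-G_t-G_{t-1}),&t\ge m+1.\end{cases}
$$

Since $G_{t+1}-G_{t-1}=A_t+B_t$ and $S_{2q}=0$, equation (7) becomes

$$
c_1S_{2m}=c_2\sum_{j>2m}\mathbb E[zg_j]-\sum_{j\le2m}\mathbb E[g_j/z]. \tag{13}
$$

Apply the termwise version of Lemma 1, with $b_0=1$ and $b_{2q+1}=0$. By the minimality of $S_{2m}$,

$$
\begin{aligned}
\sum_{j>2m}\mathbb E[g_j\mathbb 1\{X>\xi\}]&\ge\sum_{j>2m}(b_j-b_{j+1})(S_j-S_{2m})\ge0,\\
\sum_{j\le2m}\mathbb E[g_j\mathbb 1\{X\le\xi\}]&\le\sum_{j=0}^{2m-1}(b_j-b_{j+1})(S_{2m}-S_j)\le0.
\end{aligned}
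$$

The left sides keep these signs when the indicators are constant, because $S_{2m}<0$.

For $\alpha>0$, we have $z=\int\mathbb 1\{x>\xi\}\alpha e^{\alpha\xi}\,d\xi$ and $1/z=\int\mathbb 1\{x\le\xi\}\alpha e^{-\alpha\xi}\,d\xi$. For $\alpha=0$, both functions equal $1$. In either case the right side of (13) is nonnegative, a contradiction. □

### A.4. Proof of Theorem 2

Let $d_t=\sum_{s\le t}(p_s-\pi_s)$. Since $\pi_s\propto\exp\sum_{t=s}^q(\theta_t+\alpha x)$, the likelihood equations are

$$
\mathbb Ed_t=0\quad(t=1,\dots,q),\qquad\sum_t\mathbb E[Xd_t]=0. \tag{14}
$$

• **Part a):** We may take $X\in\{0,1\}$. Put $\Delta_t=p_t(1)-\pi_t(1)$. By (14), $\sum_t\Delta_t=\sum_tt\Delta_t=0$, and $p_t(0)-\pi_t(0)$ has the opposite sign to $\Delta_t$. Hence $\Delta_t$ has the sign of

$$
R_t=\log\frac{p_t(1)}{\pi_t(1)}-\log\frac{p_t(0)}{\pi_t(0)},\qquad\text{where }R_t-R_{t+1}=\beta_t-\alpha.
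$$

If $\alpha\notin(\underline\beta,\overline\beta)$, then $R_t$ is monotone in $t$. Applying (F1) to the uniform distribution on $\{1,\dots,k\}$ gives $\Delta=0$, so all $\beta_t$ equal $\alpha$.

• **Part b):** For $x<x'$, the logarithm of $p_s(x')/p_s(x)$ drops by $(x'-x)\beta_s(x,x')$ from $s$ to $s+1$. The cumulative odds ratio at $t$ is an average of these ratios over $s\le t$, divided by an average over $s>t$. Therefore

$$
\text{all slopes of the true cumulative logits lie in }[\underline\beta,\,q\overline\beta]. \tag{15}
$$

Likewise, the slopes of the fitted cumulative logits lie between $\alpha$ and $q\alpha$.

If $\alpha<\underline\beta/q$, the difference between the true and fitted cumulative logits is strictly increasing for every $t$. By (F1), every $\mathbb E[Xd_t]$ is then positive, contrary to (14). If $\alpha>q\overline\beta$, every $\mathbb E[Xd_t]$ is negative, which is also impossible.

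• **Part c):** First let $k=3$. Take the covariate values $N$, $0$ and $-(1+\varepsilon)N$, and consider tables with entries $\exp(NM_{it})$, where

$$
M(\beta_1,\beta_2,v)=\begin{pmatrix}v+\beta_1&0&v-\beta_2\\ 0&-v&0\\ v-(1+\varepsilon)\beta_1&0&v+(1+\varepsilon)\beta_2\end{pmatrix}.
$$

After normalization, such a table satisfies (1) with slopes $\beta_1,\beta_2$ and intercepts $Nv,-Nv$.

Since $1/2<c<2$, we can choose $v\in(0,1)\cap(c-1,2c-1)$. Put $\beta_2=(1+c\varepsilon)/(1+\varepsilon)$, with $\varepsilon>0$ so small that $\beta_2>v$ and $|\beta_2-1|<\delta$. Let the true table $T$ correspond to $M(1,\beta_2,v)$. Let $T'$ correspond to $M(c,c,v+1-c)$, so that $T'$ follows the global model.

The two tables agree in the six cells off the antidiagonal, where all entries are at least $1$. On the antidiagonal, both have exponentially small entries with logarithms of order $N$. For the divergence

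$$
K(T,Q)=\sum_{i,t}T_{it}\Big(\frac{Q_{it}}{T_{it}}-1-\log\frac{Q_{it}}{T_{it}}\Big),
$$

it follows that $K(T,T')\to0$ as $N\to\infty$.

The fitted table $Q$ minimizes $K(T,\cdot)$ over global models with free row totals. Every summand is nonnegative, so $Q_{it}/T_{it}\to1$ in the six cells. Now consider the contrast

$$
\log\frac{Q_{12}Q_{21}Q_{33}}{Q_{11}Q_{23}Q_{32}}.
$$

It equals $N\varepsilon\alpha$, and the same contrast of $T$ equals $N\varepsilon c$. Hence $\alpha\to c$.

For $k>3$, give the additional logits slope $1$ in $T$, slope $c$ in $T'$, and intercept $CN$ in both. For a large constant $C$, all additional cells are exponentially small, and the argument is unchanged. □

### A.5. Proof of Theorem 3

• **Part a):** The function $\psi=-f'/f$ is strictly decreasing on some interval. Choose $\beta_{10}<\beta_{20}<\beta_{30}$ in it. Let $X=\pm1$ with equal probabilities, and let $\beta_t=\varepsilon s_t$ with $s_t>0$.

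For small $\varepsilon$, this is a valid cumulative model. As $\varepsilon\to0$, its Kullback–Leibler divergence from the global fit tends to zero. So every maximizer of $L$ tends to $(\beta_{10},\beta_{20},\beta_{30},0)$.

Evaluate $\pi_t$ and $\bar\psi_t$ at this limit and put $c_t=f(\beta_{t0})(\bar\psi_{t+1}-\bar\psi_t)$. Then $c_2<0$, while summation by parts gives $\sum_tc_t=\sum_t\pi_t\bar\psi_t^2>0$. The information matrix is nonsingular, and it is block diagonal because $\mathbb EX=0$. Applying the implicit function theorem to the likelihood equations gives

$$
\alpha=\varepsilon\,\frac{\sum_tc_ts_t}{\sum_tc_t}+o(\varepsilon).
$$

This is negative for $s_1=s_3=1$, a large $s_2$ and small $\varepsilon>0$.

• **Part b):** Give equal mass to the points $(x,w)=(0,0)$, $(1,1)$, $(0,-N)$ and $(1,2-N)$. Let the true predictors be $x+w$ and $N+3x+w$. Compare them with the global predictors $-x+3w$ and $3N-x+3w$.

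In both models, the first predictor equals $0$ and $2$ at the first two points, where the second tends to $\infty$. The second equals $0$ and $5$ at the last two points, where the first tends to $-\infty$. In each family, the two models therefore have the same limiting probabilities.

The vanishing cells have true probabilities $O(e^{-N})$ and log-probabilities $O(N)$ in both models. So the Kullback–Leibler divergence between the models tends to zero, and hence so does that of the global fit. The four finite predictors are continuous functions of the probabilities near their limits. The fitted coefficients thus satisfy $\alpha_x+\alpha_w\to2$ and $\alpha_x+2\alpha_w\to5$, which gives $\alpha_x\to-1$. □

### A.6. Proofs of the Corollaries

• **Corollary 1:** The profile loglikelihood of the global slope is concave, with its unique maximum at $\alpha$. A global ETL solution maximizes this profile minus a nonnegative multiple of the absolute slope, and the multiple is zero if $\lambda=0$. This gives a). For b), the maximizer of a sum of concave profiles lies between their individual maximizers, to each of which Theorem 1 applies.

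• **Corollary 2:** The normal hazard $h=\Phi'/(1-\Phi)$ is convex (Sampford, 1953). Hence

$$
(\operatorname{logit}\Phi)'(\eta)=h(\eta)+h(-\eta)\ge2h(0)=\sqrt{8/\pi},
$$

and the lower bound in (2) gives a). If all predictors are confined to a shrinking neighborhood of zero, the upper bound in (2) shows that the constant is optimal.

For adjacent categories, b) follows from (15) and Theorem 1. For a sequential logit model with hazards $h_s$, put $P_t=1-\prod_{s\le t}(1-h_s)$. The derivative of $\operatorname{logit}P_t$ in $x$ is $\beta\sum_{s\le t}h_s/P_t$. It lies in $[\beta,q\beta]$ because $\max_{s\le t}h_s\le P_t\le\sum_{s\le t}h_s$, and Theorem 1 applies again. □

## References

Agresti, A. (2010). *Analysis of Ordinal Categorical Data, 2nd Edition*, Wiley, Hoboken.

Clayton, D. G. (1974). Some odds ratio statistics for the analysis of ordered categorical data, *Biometrika* **61**, 525–531.

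de Chaisemartin, C. & D'Haultfœuille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects, *American Economic Review* **110**, 2964–2996.

Harrell, F. E. (2020). Violation of proportional odds is not fatal, *Statistical Thinking*, doi:10.59350/b04xk-5sd68.

Karlin, S. (1968). *Total Positivity*, Stanford University Press, Stanford.

Kosorok, M. R., Lee, B. L. & Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models, *The Annals of Statistics* **32**, 1448–1491.

Läärä, E. & Matthews, J. N. S. (1985). The equivalence of two models for ordinal data, *Biometrika* **72**, 206–207.

McCullagh, P. (1980). Regression models for ordinal data (with discussion), *Journal of the Royal Statistical Society B* **42**, 109–142.

Pößnecker, W. & Tutz, G. (2016). A general framework for the selection of effect type in ordinal regression, Technical Report 186, Department of Statistics, University of Munich.

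Pratt, J. W. (1981). Concavity of the log likelihood, *Journal of the American Statistical Association* **76**, 103–106.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions, *The Annals of Mathematical Statistics* **24**, 130–132.

Senn, S. & Julious, S. (2009). Measurement in clinical trials: a neglected issue for statisticians?, *Statistics in Medicine* **28**, 3189–3209.

Struthers, C. A. & Kalbfleisch, J. D. (1986). Misspecified proportional hazard models, *Biometrika* **73**, 363–369.

White, H. (1982). Maximum likelihood estimation of misspecified models, *Econometrica* **50**, 1–25.

Xu, R. & O'Quigley, J. (2000). Estimating average regression effect under non-proportional hazards, *Biostatistics* **1**, 423–439.

Yitzhaki, S. (1996). On using linear regressions in welfare economics, *Journal of Business & Economic Statistics* **14**, 478–486.
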